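# Joint Rate Control and Scheduling without Time-Scale Separation: Distribution-Free Queue Bounds under Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dual rate control and scheduling algorithm of Lin and Shroff when users arrive in Poisson streams, each with one file, and the prices have no time to converge. The system starts empty, and probabilities are averaged over time. Suppose that a user's demand falls at most exponentially in the price $p$, and faster than $1/\ln p$. We prove that the algorithm is then stable in the interior of the capacity region, for all file size distributions with finite mean, all stepsizes and all fixed feedback delays. For $\gamma$-fair utilities, the backlog inside the network exceeds $z$ with probability at most $C\exp(-c\min\{z\ln z,z^{1/\gamma}\})$. The constants depend on the traffic only through its load, and the order of the exponent is the best possible for such a bound. In contrast, for demand $\exp(-p^a)$ with $a>1$, we construct networks in which one slot of delay causes instability at arbitrarily low load, although the time-scale separated model is stable.

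## 1 Introduction

Lin and Shroff [1] showed that rate control and scheduling in a multihop wireless network can be coordinated through one set of implicit costs, proportional to the queue lengths. Users treat these costs as prices, and the scheduler uses them as weights in the policy of [2, 3]. That policy attains the full capacity region by itself. One main reason for adding rate control is to keep the queues inside the network short when traffic is bursty.

This argument makes two claims about a network with arriving and departing users: rate control does not shrink the stability region, and it keeps the queues under tight control. In [1], the first claim is proved, following [4], for exponential file sizes and under *time-scale separation*, which means that the rates are assumed optimal at every instant. The second claim is supported by simulation. It matters most for heavy-tailed files. Without rate control, files of infinite variance make the mean queue length infinite, and the damage spreads to other flows [5, 6].

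The closest earlier result is due to Lin, Shroff and Srikant [7]. They removed time-scale separation for exponential file sizes, under restrictions on the fairness parameter and the stepsize; see [8] for imperfect scheduling. Moallemi and Shah [9] treated geometric file sizes under a different algorithm, which caps the total rate of each class and uses powers of the queue lengths. With time-scale separation, fluid models are known to be stable for general file sizes [10, 11], and exponential tail bounds are known for exponential file sizes [12]. Those models have no queues inside the network. Other designs use window control with a separate scheduler [13], or obtain insensitive mean delay bounds from a centralized controller [14]. To our knowledge, neither claim has been proved for the dual algorithm with general file sizes.

In this work we prove both, for Poisson arrivals and in the time-average sense.

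- Under two growth conditions on the demand functions, the algorithm is stable throughout the interior of the capacity region. File sizes need only a finite mean, and the stepsize and the fixed feedback delays are arbitrary.
- For the fair utilities of [1], the backlog has a tail lighter than any power, *uniformly over all file size distributions* of a given load. We determine the order of the worst-case tail exponent.
- Time-scale separation can give the wrong answer. With feedback delay, the demand $\exp(-p^a)$ preserves the stability region of every network if and only if $a\le1$.

Section 2 describes the model and Section 3 states the results. Section 4 discusses special cases, and Section 5 concludes. The proofs are in the Appendix.

## 2 The System Model

There are $S$ classes of users and $J$ queues. Queue $j$ has implicit cost $q_j(t)$ and length $Q_j(t)=q_j(t)/h$, where $h>0$ is the stepsize. Class $s$ feeds a nonempty set $\mathcal J_s$ of queues, and its price is $p_s(t)=\sum_{j\in\mathcal J_s}q_j(t)$. In slot $t$, which is the interval $[t,t+1)$, class $s$ injects $y_s(t)$ units of data. The scheduler picks a net service vector $v(t)$ from a compact convex set $\mathcal V$, and

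$$q_j(t+1)=\Big[q_j(t)+h\Big(\sum_{s:\,j\in\mathcal J_s}y_s(t)-v_j(t)\Big)\Big]^+ .\tag{1}$$

This form covers the following two solutions of [1].

**The Node-Centric Solution:** There is a queue for each node $i$ and destination $d\neq i$. Class $s$ feeds the queue at its source for its destination. The net service is $v_i^d=\sum_jr^d_{ij}-\sum_jr^d_{ji}$, where $r_{ij}^d$ is the rate given to destination $d$ on link $(i,j)$. Routes are unrestricted.

**The Link-Centric Solution:** There is a queue for each link, and $v$ is the vector of link rates. We give each class a single route $\mathcal J_s$. As in [1], its data is applied to all links of the route at once.

The capacity region $\Lambda$ consists of the vectors $x\geq0$ for which some $v\in\mathcal V$ has $v_j\ge\sum_{s:j\in\mathcal J_s}x_s$ for all $j$. We assume that some vector of $\mathcal V$ has all components positive, so that all queues can be drained. Write $|\cdot|$ for the $\ell_1$ norm and $V(q)=\max_{v\in\mathcal V}q\cdot v$. Then, for some $c_0>0$ and all $q\ge0$,

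$$V(q)\ge c_0|q|,\qquad V(q)\ge\sum_sx_sp_s\quad(x\in\Lambda).\tag{2}$$

Fix $R\geq1$ with $|v|\le R$ on $\mathcal V$. By (1),

$$p_s(t+1)\ge p_s(t)+h(y_s(t)-R),\qquad |q(t+1)|\ge|q(t)|-hR.\tag{3}$$

The scheduler may be any non-anticipating rule that satisfies

$$q(t)\cdot v(t)\ge\sigma V(q(t))\tag{4}$$

for a fixed $\sigma\in(0,1]$. Exact scheduling has $\sigma=1$.

Users of class $s$ arrive in a Poisson process of rate $\lambda_s$. Their file sizes are positive and i.i.d., with distribution $F_s$, tail $\bar F_s=1-F_s$ and finite mean $1/\mu_s$. All arrival processes and file sizes are independent. The load is $\rho_s=\lambda_s/\mu_s>0$.

Class $s$ has a strictly concave non-decreasing utility $U_s$ and a peak rate $M_s$. Its *demand function* is

$$X_s(p)=\operatorname*{argmax}_{0\le x\le M_s}\,[U_s(x)-px].$$

This function is non-increasing, and we assume it is positive. The class sees the delayed price $\hat p_s(t)=p_s(t-D_s)$, where $D_s\in\{0,\dots,D\}$ is fixed. By (3),

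$$\hat p_s(t)\le p_s(t)+hRD.\tag{5}$$

During slot $t$, every user of class $s$ that is present sends at rate $x_s(t)=X_s(\hat p_s(t))$. A user starts on arrival and leaves when its whole file has been injected. If $n_s(\tau)$ users are present at time $\tau$, then

$$y_s(t)=x_s(t)\int_t^{t+1}n_s(\tau)\,d\tau .$$

We regard $q$, $\hat p_s$ and $x_s$ as functions of $\tau$ that are constant on slots. The system is empty at all times $\tau\le0$.

Let $Q(t)=\sum_jQ_j(t)$ be the backlog inside the network. We write $\bar{\mathbf P}_T$ and $\bar{\mathbf E}_T$ for probabilities and expectations averaged over $t=0,\dots,T-1$. The system is *stable* if

$$\lim_{z\to\infty}\ \sup_{T\geq1}\ \bar{\mathbf P}_T\Big(Q+\sum_sn_s>z\Big)=0.\tag{6}$$

## 3 The Main Results

### 3.1 Stability

We use two conditions on the demand functions.

- **(A1)** $\sup_{p\ge0}X_s(p)/X_s(p+1)<\infty$.
- **(A2)** $\int_0^\infty e^{-c/X_s(p)}dp<\infty$ for every $c>0$.

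The first says that demand falls at most exponentially. The second holds whenever $X_s(p)=o(1/\ln p)$. Both hold for the fair utilities of [1], namely $w_s\ln x$ and $w_sx^{1-\gamma_s}/(1-\gamma_s)$, whose demand functions are

$$X_s(p)=\min\{M_s,(w_s/p)^{1/\gamma_s}\},\qquad w_s,\gamma_s>0.\tag{7}$$

**Proposition 1** *Assume (A1), (A2) and $(1+\epsilon)\rho\in\sigma\Lambda$ for some $\epsilon\in(0,1]$. For every $h>0$ and every $D$, the system is stable, and the limit (6) is uniform over all file size distributions with load $\rho$. Moreover, for all $T\geq1$,*

$$\bar{\mathbf E}_T\,Q\le\frac C\epsilon\Big[1+\frac1\epsilon\sum_s\int_0^\infty\exp\Big(-\frac{\epsilon^2\rho_s}{16X_s(z)}\Big)dz\Big],\tag{8}$$

*where $C$ depends only on the network, the utilities, $h$, $D$ and $\sigma$.*

The proof is in Appendix A. It does not require the prices to track an equilibrium. Its central step shows that, up to a small random error, a class cannot concentrate its traffic on the periods when its price is high, however that price is generated. A second step shows that the injection per slot has a light tail, however many users are present. This is what removes the condition on the stepsize.

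Some ingredients are classical. Measuring time by the service given to each user is standard for processor sharing; see, e.g., [15]. Treating the users and the network as two passive systems in feedback is the viewpoint of [16]. Our Lemma 3 is a rearrangement inequality of the kind that underlies Zames–Falb multipliers [17].

For the link-centric solution we also obtain a steady state (Appendix B).

**Proposition 2** *In Proposition 1, suppose that the solution is link-centric and that $v(t)$ is a fixed function of $q(t)$. Consider the Markov chain formed by $q(t-D),\dots,q(t)$ and the residual file sizes. Its empty state is positive recurrent, and the chain started there converges in total variation to a stationary distribution.*

In that case, the bounds of Propositions 1 and 3 also hold in steady state.

### 3.2 The Queue Length Inside the Network

For the utilities (7), let $\gamma=\max_s\gamma_s$ and

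$$\psi(z)=\min\{z\ln z,\ z^{1/\gamma}\}.$$

**Proposition 3** *Assume (7) and $(1+\epsilon)\rho\in\sigma\Lambda$ for some $\epsilon\in(0,1]$. There are constants $c,C>0$, depending only on the network, the utilities, $h$, $D$, $\sigma$, $\epsilon$ and $\rho$, such that the following hold for every $z\ge2$.*

*a) For all file size distributions with load $\rho$ and all $T\geq1$,*

$$\bar{\mathbf P}_T(Q\ge z)\le Ce^{-c\psi(z)}.$$

*b) For some deterministic file sizes with load $\rho$, which may depend on $z$,*

$$\liminf_{T\to\infty}\bar{\mathbf P}_T(Q\ge z)\ge e^{-C\psi(z)}.$$

The proof is in Appendix C. Part a) bounds every time-averaged moment of $Q$, uniformly over the file size distributions. With Lemma 1 and the Cauchy–Schwarz inequality, it does the same for each $n_s$.

Under weighted proportional fairness, the backlog therefore exceeds a level of order $\ln(1/\delta)$ for at most a fraction $\delta$ of the time. This level can be chosen without knowing the file size distributions. Without rate control, one file of size $B$ holds its entry queue above $z$ for at least about $(B-z)/R$ slots, so a power-law tail of the files passes into the network.

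### 3.3 When Time-Scale Separation Fails

Consider the utility with $M=1$ and $U'(x)=(\ln(1/x))^{1/a}$, where $a>0$. Its demand is $X(p)=e^{-p^a}$. Proposition 1 applies when $a\le1$, and this range cannot be enlarged.

**Proposition 4** *Let $a>1$ and $\delta\in(0,1)$. There is a network with one class, one route and $\Lambda=[0,1]$, and a load $\rho<\delta$, with the following property. Under the link-centric solution with exact scheduling, unit file sizes, one slot of delay and any stepsize $h>0$,*

$$\mathbf P\Big(\liminf_{t\to\infty}n(t)/t>0\Big)>0 .$$

Under time-scale separation, each of $n$ users in this network would receive rate $1/n$. That model is a stable M/D/1 processor-sharing queue. In the actual system, the users inject large bursts, and each burst draws the scheduler away from the bottleneck link for a long time. The proof is in Appendix D.

Exponential demand also appears in the delay-robust control laws of [18], where the issue is local stability with fixed users. Oscillations of a different origin, also with fixed users, are exhibited in [19].

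## 4 Special Cases

### 4.1 Physical Queues in the Node-Centric Solution

Iteration (1) counts scheduled transmissions even when the sender has too little data. Let $\tilde Q_i^d$ be the backlog when only real data is forwarded, hop by hop, under the same schedule. In each slot it is replaced by at most $(\tilde Q_i^d-\text{out})^++\text{in}$, where "out" is the scheduled outflow and "in" is the scheduled inflow plus the injection. If $R'$ bounds the outflow of a node, induction gives $\tilde Q_i^d\le Q_i^d+R'$. Hence our upper bounds apply to the physical queues, up to an additive constant.

### 4.2 Greedy Matching

When each node can take part in only one transmission, [1] proposes a greedy matching as a cheap schedule and asks about its effect. Its weight is at least half the maximum, so (4) holds with $\sigma=1/2$. Propositions 1 and 3 therefore apply to this heuristic throughout the interior of $\Lambda/2$.

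## 5 Conclusion

Under Poisson arrivals and conditions (A1) and (A2), the dual algorithm needs neither time-scale separation, nor exponential files, nor a small stepsize to be stable. With the usual fair utilities, it keeps the backlog light-tailed uniformly over the file size distributions. Some restriction like (A1) is necessary when feedback is delayed.

Several questions remain. We have not optimized the dependence of the constants on $\epsilon$. Proposition 4 uses a specially constructed rate set and one slot of delay, and we do not know whether the delay can be removed. The proximal multipath version of the link-centric solution is not covered.

## Appendix

We use one standard fact about point processes [20]. If a counting process $N$ has a bounded predictable intensity with integral $A$, then for each $\theta>0$,

$$\exp\{\theta N-(e^\theta-1)A\}\ \text{ is a martingale of mean one.}\tag{9}$$

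The constants $c,C>0$ may change from line to line. They never depend on $T$ or on the file size distributions.

## A Proof of Proposition 1

In this appendix the constants are also independent of $\epsilon$ and $\rho$; note that $\rho_s\le R$. Put

$$\eta=\epsilon/4,\qquad Y(t)=\sum_sy_s(t),\qquad u_s(\tau)=\int_0^\tau x_s(\tau')\,d\tau'.$$

The *service clock* $u_s$ is continuous and strictly increasing. A user with arrival time $\tau_i$ and file size $B_i$ is present at time $\tau$ exactly when $u_s(\tau_i)\le u_s(\tau)<u_s(\tau_i)+B_i$. We drop the subscript $s$ when working with one class.

### A.1 The Injection per Slot

By (A1), $\Gamma=\max_s\sup_pX_s(p)/X_s(p+hR(D+1))$ is finite.

**Lemma 1** *We have $n_s(\tau)x_s(\tau)\le\Gamma(R+G_s(\tau))$, where*

$$\mathbf P(G_s(\tau)>g)\le(e\rho_s/g)^{g/M_s}\qquad(g>\rho_s).$$

*Consequently, for all $t$ and all $\ell\ge1$,*

$$\mathbf E\,[(Y(t)-\ell)^+]^2\le Ce^{-c\ell\ln\ell}.\tag{10}$$

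**Proof:** To define $G$, extend the marked Poisson arrival process to negative times. Let

$$\Pi(\omega)=\#\{i:0\le\tau-\tau_i<\omega B_i\},\qquad G(\tau)=\sup_{\omega\ge1/M}\Pi(\omega)/\omega .$$

The points $(\tau-\tau_i)/B_i$ with $\tau_i\le\tau$ form a Poisson process of rate $\rho$, and $\Pi$ counts them. Take $\theta=\ln(g/\rho)$ in (9). On $\{G>g\}$, the martingale reaches $\exp\{(g\ln(g/\rho)-g+\rho)/M\}$. The maximal inequality for nonnegative martingales gives the tail bound.

Now let $t=\lfloor\tau\rfloor$, and let $k$ be the last slot before $t-D_s$ with $y(k)\le R$. It exists because $y=0$ in negative slots. By (3), the price is non-decreasing from time $k+1$ to time $t-D_s$, and it never falls by more than $hR$ in a slot. Hence

$$p(k')\le p(t-D_s)+hR(D+1)\qquad(k-D_s\le k'\le t-D_s).$$

It follows that $x\ge x(t)/\Gamma$ in slots $k,\dots,t$.

Consider the users present at time $\tau$. Those that arrived by time $k$ were active throughout slot $k$, so they number at most $y(k)/x(k)\le\Gamma R/x(t)$. Each later one has $B_i>(\tau-\tau_i)x(t)/\Gamma$, so these number at most $\Pi(\Gamma/x(t))\le\Gamma G(\tau)/x(t)$. This proves the first claim.

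Finally, $Y(t)\le\Gamma\sum_s\int_t^{t+1}(R+G_s)\,d\tau$. Jensen's inequality and the tail bound give (10). *Q.E.D.*

### A.2 The Number of Users

Define

$$m_s(\tau)=\lambda_s\int_0^\tau\bar F_s\big(u_s(\tau)-u_s(\tau')\big)\,d\tau',\qquad e_s=\big[x_s\big(n_s-(1+\eta)m_s\big)-\eta\rho_s\big]^+ .$$

If the prices were deterministic, $m_s$ would be the mean of $n_s$. The next lemma bounds the excess $e_s$ even though the prices depend on the traffic.

**Lemma 2** *For all $T$ and all $\ell\ge0$,*

$$\mathbf E\int_0^T(\hat p_s-\ell)^+e_s\,d\tau\le\frac{M_sT}\eta\int_\ell^\infty e^{-\eta^2\rho_s/X_s(z)}\,dz .$$

**Proof:** Fix a deterministic clock value $\omega\geq0$. As users arrive, count those with $u(\tau_i)\le\omega<u(\tau_i)+B_i$. Use the filtration that reveals each file size on arrival. Since $u$ is continuous and adapted, this counting process has the predictable intensity

$$\lambda\,\mathbf 1\{u(\tau')\le\omega\}\,\bar F(\omega-u(\tau')).$$

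Let $N_\omega$ be the count and $A_\omega$ the integrated intensity at time $T$. Put $W(\omega)=N_\omega-(1+\eta)A_\omega$. Since $e^\eta-1\le\eta(1+\eta)$, (9) gives $\mathbf Ee^{\eta W(\omega)}\le1$. Therefore

$$\mathbf E\,(W(\omega)-b)^+\le e^{-\eta b}/\eta\qquad(b\ge0).\tag{11}$$

On every sample path and for every $\tau\le T$, we have $N_{u(\tau)}=n(\tau)$ and $A_{u(\tau)}=m(\tau)$. Also $x\le X(z)$ when $\hat p>z$. Substituting $\omega=u(\tau)$ and using $u(T)\le MT$, we obtain

$$\int_0^T\mathbf 1\{\hat p>z\}\,e\,d\tau\le\int_0^{MT}\Big(W(\omega)-\frac{\eta\rho}{X(z)}\Big)^+d\omega .$$

Take expectations, apply (11), and integrate over $z>\ell$. *Q.E.D.*

Fix integers $0\le t_0<t_1$. For $\tau\ge t_0$, split $m_s=m_s^{\rm old}+m_s^{\rm new}$ into the integrals over $\tau'<t_0$ and $\tau'\ge t_0$.

**Lemma 3** *On every sample path and for every $z\ge0$,*

$$\int_{t_0}^{t_1}\mathbf 1\{\hat p_s>z\}\,(x_sm_s^{\rm new}-\rho_s)\,d\tau\le0 .$$

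**Proof:** Define $\phi(u(\tau))=1/x(\tau)$ for $t_0\le\tau<t_1$, and let $\phi=0$ on the rest of the real line. Let $E$ be the image under $u$ of $\{\tau\in[t_0,t_1):\hat p(\tau)>z\}$. Then $\phi\ge1/X(z)$ on $E$, and $\phi\le1/X(z)$ outside $E$. So $E$ maximizes the integral of $\phi$ among sets of the same measure, and in particular among its translates. Changing both time variables to clock values gives

$$\int_{t_0}^{t_1}\mathbf 1\{\hat p>z\}\,x\,m^{\rm new}d\tau=\lambda\int_0^\infty\bar F(b)\Big(\int_{E-b}\phi\Big)db\le\rho\int_E\phi .$$

The last integral equals $\int_{t_0}^{t_1}\mathbf 1\{\hat p>z\}\,d\tau$. *Q.E.D.*

### A.3 The Drift over an Interval

Let $\kappa=\eta\sigma c_0/2$. For $\ell\ge1$, define

$$\xi_\ell(t)=[(Y(t)-\ell)^+]^2+\sum_s\int_t^{t+1}(\hat p_s-\ell)^+e_s\,d\tau,$$

with $\xi_\ell(t)=0$ for $t<0$. This quantity is non-increasing in $\ell$. The users that arrived before $t_0$ will enter through

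$$O_s=\int_{t_0}^{t_1}(\hat p_s-\ell)^+\,(2x_sm_s^{\rm old}-\eta\rho_s)^+\,d\tau .$$

**Lemma 4** *On every sample path, for all integers $0\le t_0<t_1$ and all $\ell\geq1$,*

$$\kappa\sum_{t=t_0}^{t_1-1}|q(t)|\le C|q(t_0)|^2+C\ell(t_1-t_0+\ell)+\sum_sO_s+C\sum_{t=t_0-D}^{t_1-1}\xi_\ell(t).$$

**Proof:** Combine the two bounds in (2), with weights $\eta/(1+4\eta)$ and $(1+3\eta)/(1+4\eta)$. With (4) and the load condition, this gives

$$q\cdot v\ge\kappa|q|+(1+3\eta)\sum_s\rho_sp_s .$$

Write $\|\cdot\|$ for the Euclidean norm. Squaring (1) yields

$$\frac{\|q(t+1)\|^2-\|q(t)\|^2}{2h}+\kappa|q(t)|\le\sum_sp_s(t)\big(y_s(t)-(1+3\eta)\rho_s\big)+C(1+Y(t)^2).$$

We have $|p_s(t)-\hat p_s(t)|\le h\sum_{k=t-D}^{t-1}(JY(k)+R)$. Replacing $p_s$ by $\hat p_s$ therefore costs at most $C\sum_{k=t-D}^t(1+Y(k)^2)$. Summing over $t$,

$$\frac{\|q(t_1)\|^2}{2h}+\kappa\sum_{t=t_0}^{t_1-1}|q(t)|\le\frac{\|q(t_0)\|^2}{2h}+\sum_s\int_{t_0}^{t_1}\hat p_s\big(x_sn_s-(1+3\eta)\rho_s\big)d\tau+C\sum_{t=t_0-D}^{t_1-1}(1+Y(t)^2).$$

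Write $\hat p_s=\min\{\hat p_s,\ell\}+(\hat p_s-\ell)^+$. The first parts contribute at most $\ell\sum_tY(t)$ in total. For the second parts, use

$$x_sn_s-(1+3\eta)\rho_s\le(1+\eta)(x_sm_s^{\rm new}-\rho_s)+(2x_sm_s^{\rm old}-\eta\rho_s)^++e_s .$$

By Lemma 3, integrated over $z>\ell$, the first term on the right contributes at most zero. The second gives $O_s$, and the third is included in $\xi_\ell$.

Also $Y^2\le2\ell Y+4[(Y-\ell)^+]^2$. It remains to bound $C\ell\sum_{t=t_0-D}^{t_1-1}Y(t)$. By (3), this is at most

$$C\ell S\big(|q(t_1)|/h+R(t_1-t_0+D)\big)\le\frac{\|q(t_1)\|^2}{2h}+C'\ell(t_1-t_0+\ell).$$

The term $\|q(t_1)\|^2/(2h)$ cancels. *Q.E.D.*

To prove Proposition 1, take $t_0=0$, $t_1=T$ and $\ell=1$. Then $q(t_0)=0$ and $O_s=0$. Taking expectations and using (10) and Lemma 2 gives (8). By Lemma 1, for every $z>0$,

$$\bar{\mathbf P}_T(n_s>k)\le h\,\bar{\mathbf E}_TQ/z+\mathbf P\big(\Gamma(R+G_s)>kX_s(z)\big).$$

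Letting first $k$ and then $z$ tend to infinity proves (6), uniformly over the file size distributions. *Q.E.D.*

## B Proof of Proposition 2

Call an integer time $t$ *moderate* if $\sum_sn_s(t)\le z$ and $|q(k)|\le z$ for $t-D\le k\le t$. By Proposition 1, we can fix $z$ so that this event has $\bar{\mathbf P}_T$-probability at least $3/4$ for all $T$.

A class-$s$ user with file size $B$ is present at no more than $1+B/X_s(z)$ moderate times. Choose $b$ so that

$$\sum_s\lambda_s\int_{(b,\infty)}\big(1+B/X_s(z)\big)\,dF_s(B)\le1/4 .$$

Then, with $\bar{\mathbf P}_T$-probability at least $1/2$, the time is moderate and all files present have size at most $b$.

From any such state, a bounded period without arrivals empties the system. Indeed, $v\ge0$, so the prices stay below $z+hJzb$ and all users finish in bounded time. After that no queue grows. By (2) and (4), each slot then serves some nonempty queue at rate at least $\sigma c_0$, until all queues are empty.

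The empty state thus has positive long-run frequency, so it is positive recurrent. It is aperiodic because it can follow itself. Convergence follows from the renewal theorem for regenerative processes. *Q.E.D.*

## C Proof of Proposition 3

Constants may now depend on $\rho$ and $\epsilon$. Since $Q=|q|/h$, it suffices to work with $|q|$.

### C.1 The Upper Bound

The difficulty in applying Lemma 4 is the term $O_s$, because old files may have sizes on any scale. We try several starting times, each sensitive to a different range of sizes. One of these ranges must carry little load.

**Lemma 5** *There are constants $c_*,K_*>0$, independent of the file size distributions, such that the following holds on every sample path. Let $K\ge K_*$ and $L=\lceil K/(2hR)\rceil$. If $|q(t)|\ge K$ and $t_1=t+L$, then some integer $t'<t_1$ satisfies*

$$\sum_{k=t'}^{t_1-1}\xi_{c_*K}(k)\ge t_1-t'.\tag{12}$$

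**Proof:** We use constants $\zeta,\theta\in(0,1)$ with $\theta^{1/\gamma}\le1/2$, and an integer $I$. They are fixed in Step 4, and $K_*$ is then taken large.

*Step 1: the starting time.* Let $A(T)=\sum_{k=t_1-T}^{t_1-1}|q(k)|$. This is bounded in $T$, and $A(L)\ge KL/2$ by (3). For $0\le i\le I+1$, put $K_i=\theta^iK/2$, and let $T_i$ be the largest integer $T$ with $A(T)\ge K_iT$. Then $L\le T_0\le\dots\le T_{I+1}$, and

$$K_i\le\theta hR\,T_i\qquad(i\ge1).\tag{13}$$

Set $\chi_{s,i}=X_s(10K_i)$, and set $b_{s,i}=T_i\chi_{s,i-1}$ for $i\geq1$. For large $K$ the peak rates are inactive at these prices, so $\chi_{s,i-1}=\theta^{1/\gamma_s}\chi_{s,i}$. Thus $b_{s,i}$ increases with $i$. Since $\mu_s\int_0^\infty\bar F_s=1$, there is an $i\in\{1,\dots,I\}$ such that

$$\mu_s\int_{b_{s,i}}^{b_{s,i+1}}\bar F_s(b)\,db\le S/I\qquad\text{for all }s.\tag{14}$$

Fix this $i$. Let $\ell=\zeta K_i$ and $t_0=\max\{t_1-T_i-1,0\}$. If $t_0=0$, then $q(t_0)=0$ and $O_s=0$, and we go to Step 4. In Steps 2 and 3 we assume $t_0>0$, fix a class, and drop $s$.

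*Step 2: service before $t_0$.* By the maximality of $T_i$, for every $j\ge0$,

$$\sum_{k=t_0-j}^{t_0}|q(k)|=A(T_i+1+j)-A(T_i)<K_i(j+1).$$

In particular $|q(t_0)|<K_i$. For any real $\Delta\in(0,t_0]$, it also follows that the average of $|q|$ over $[t_0-\Delta,t_0]$ is at most $3K_i$. If $\Delta\ge T_{i+1}$, the maximality of $T_{i+1}$ bounds this average by

$$A(T_i+1+\lceil\Delta\rceil)/\Delta\le4K_{i+1}.$$

By (5), for large $K$ the corresponding averages of $\hat p$ are at most $5K_i$ and $5K_{i+1}$. On at least half of the interval, $\hat p$ is at most twice its average. Hence

$$u(t_0)-u(t_0-\Delta)\ge\begin{cases}\Delta\chi_i/2&\text{always},\\ \Delta\chi_{i+1}/2&\text{if }\Delta\ge T_{i+1}.\end{cases}\tag{15}$$

*Step 3: the old users.* First consider the times $\tau\geq t_0$ with $u(\tau)-u(t_0)\ge b_i$. We have $b_i+T_{i+1}\chi_i/2\le b_{i+1}$. So (14) and (15) give

$$m^{\rm old}(\tau)\le\lambda\int_0^{T_{i+1}}\bar F(b_i+\Delta\chi_i/2)\,d\Delta+\frac{2\rho}{\chi_{i+1}}\le\frac{2\rho}{\chi_i}\Big(\frac SI+\theta^{1/\gamma}\Big).$$

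When $\hat p>\ell$, we have $x\le(10/\zeta)^{1/\gamma_s}\chi_i$. The integrand of $O_s$ therefore vanishes at all these times, provided that

$$4\,(S/I+\theta^{1/\gamma})\,(10/\zeta)^{1/\gamma_s}\le\eta\qquad\text{for all }s.\tag{16}$$

At the remaining times, (15) still gives $m^{\rm old}\le2\rho/\chi_i$. The integrand can then be nonzero only if $x>\eta\chi_i/4$, which forces $\hat p\le10K_i(4/\eta)^{\gamma_s}$. The integral of $x$ over these times is at most $b_i$. Thus

$$O_s\le10K_i(4/\eta)^{\gamma_s}\,\frac{4\rho\,b_i}{\chi_i}\le C\theta^{1/\gamma}K_iT_i .$$

*Step 4: the constants.* The left side of Lemma 4 is at least $\kappa K_iT_i$. Using (13), $|q(t_0)|\le K_i$ and $t_1-t_0\le2T_i$, we obtain

$$\kappa K_iT_i\le C(\zeta+\theta+\theta^{1/\gamma})K_iT_i+C\sum_{k=t_0-D}^{t_1-1}\xi_\ell(k).$$

Here $C$ does not depend on $\zeta$, $\theta$, $I$ or $K$. Choose $\zeta$ with $C\zeta\le\kappa/4$. Then choose $\theta$ and $I$ so that (16) holds and $C(\theta+\theta^{1/\gamma})\le\kappa/4$.

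The last sum is now at least $\kappa K_iT_i/(2C)$. For large $K$, this exceeds $(D+2)T_i\ge t_1-t_0+D$. Since $\ell\ge\zeta\theta^IK/2$, (12) holds with $t'=t_0-D$ and $c_*=\zeta\theta^I/2$. *Q.E.D.*

We finish with the covering argument of the maximal ergodic inequality. Call $t_1$ *marked* if (12) holds for some $t'<t_1$. Take the largest marked $t_1\le T+L$, remove the integers in $(t',t_1]$, and repeat. The intervals $[t',t_1)$ obtained in this way are disjoint. Hence

$$\#\{0\le t<T:|q(t)|\ge K\}\le\sum_{k=0}^{T+L-1}\xi_{c_*K}(k).$$

By (7), (10) and Lemma 2, the right side has expectation at most $C(T+L)e^{-c\psi(K)}$. Divide by $T$, and absorb the factor $1+L/T\le CK$ by decreasing $c$. Values $K<K_*$ are covered by increasing $C$. This proves part a).

### C.2 The Lower Bound

We give two constructions, one for each term of $\psi$. It suffices to treat large $z$.

First let all files have size 1. By Proposition 1, there is a $z_0$ with $\bar{\mathbf P}_T(\hat p_1\le z_0)\ge1/2$ for all $T$. Independently of the past, $k\geq2$ users of class 1 arrive in the first half of a slot with probability at least $e^{-Ck\ln k}$. If $\hat p_1\le z_0$, each of them injects at least $\min\{1,X_1(z_0)/2\}$ in that slot. By (3), some $k=O(z)$ raises $p_1$ to at least $z$. This gives the lower bound $e^{-Cz\ln z}$.

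Next take a class $s$ with $\gamma_s=\gamma$. Put

$$L=\lceil z/h\rceil,\qquad k=\Big\lceil\frac{R+1}{X_s(z+hR(D+1))}\Big\rceil=O(z^{1/\gamma}),$$

and give its files the size $b=(2R+1)L$. If at least $k$ of its users are present throughout slot $t$, then

$$p_s(t+1)\ge\min\{p_s(t)+h,\ z\}.\tag{17}$$

Indeed, if $p_s(t)\le z+hR$, then $y_s(t)\ge R+1$ by (5), and (3) applies. Otherwise (3) gives $p_s(t+1)>z$.

Suppose that $2k$ users of the class arrive in $[t,t+kL]$, but $p_s(t+(k+1)L)<z$. By (3), the class injects less than $z/h+R(k+1)L\le kb$ during $[t,t+(k+1)L]$. So at least $k$ of these users are present throughout the last $L$ slots. Then (17) gives $p_s(t+(k+1)L)\ge z$, a contradiction.

The number of arrivals in $[t,t+kL]$ is Poisson with mean $\rho_sk/(2R+1)$. It equals $2k$ with probability at least $e^{-Ck}$, for every $t$. This gives the lower bound $e^{-Cz^{1/\gamma}}$. The better of the two constructions proves part b). *Q.E.D.*

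## D Proof of Proposition 4

Choose an integer $H>72/\delta$, and let $\rho=\lambda=72/H$ and $\beta=16H+2$. The route is a line of $J$ links, divided into blocks $0,\dots,H$. Block $i$ has $\beta^i$ links.

The feasible rate vectors are $0,r^0,\dots,r^H$, and $\mathcal V$ is their convex hull. The vector $r^i$ gives rate $1+i/H$ to each link in blocks $i,\dots,H$, and rate zero to the others. Such a set is allowed in [1], where the rate-power function is arbitrary. The scheduler picks any $r^i$ of maximum weight. Only $r^0=(1,\dots,1)$ serves block 0, so $\Lambda=[0,1]$. Queues in the same block are always equal. The price is $p=hQ$, and it falls by at most $2hJ$ per slot.

**Fact 1.** *If $y(t)\le1/(2J)$ and $p(t)\ge2hJ$, then $p(t+1)\le p(t)-h/2$.*

The chosen vector weighs at least as much as $r^0$, and its rates are at most 2. So the served links hold at least $Q/2\ge J$, and one of them holds at least 1. The total backlog therefore changes by at most $Jy(t)-1\le-1/2$.

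**Fact 2.** *Suppose that all queues lie in $[Z/2,3Z/2]$ at time $t$. As long as $y\le1/(2J)$, block 0 is not served before time $t+HZ/8$.*

During this period all queues stay below $2Z$. Suppose that the queues of block $j$ are at least $Z/4$, and let $W$ be the backlog of blocks $j,\dots,H$. The lower blocks hold at most

$$\frac{2Z\beta^j}{\beta-1}\le\frac{8W}{\beta-1}<\frac W{2H}.$$

For $i<j$, the weight of $r^i$, measured in queue lengths, is then less than $(1+i/H)W+W/H$. This is at most the weight of $r^j$. So block $j-1$ is not served until block $j$ has fallen below $Z/4$, which takes more than $Z/8$ slots of service. Applying this for $j=H,\dots,1$ proves Fact 2.

*The arrivals.* Let $N_0$ be a large integer, depending on $a$, $h$ and $H$, and put $\nu(t)=N_0+\rho t$. We work on the event that $N_0$ users arrive in $[0,1/2]$ and that, for all $\tau\ge1/2$, the number of arrivals in $[0,\tau]$ lies between $\nu(\tau)/2$ and $3\nu(\tau)/2$. By the strong law of large numbers, this event has positive probability for large $N_0$. On it, $y(t)\le2\nu(t)x(t)$.

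Define $\pi(t)=[\ln(4J\nu(t))]^{1/a}$. Call slot $t$ *quiet* if $p(t-1)\ge\pi(t)$. A quiet slot has $y(t)\le1/(2J)$. A *burst* consists of three consecutive slots. The first starts at time 0, and each later one starts at the first non-quiet slot after the previous burst. The *size* $Z$ of a burst is the amount of data injected during it.

We show by induction that a burst starting at time $t$ satisfies

$$Z\le2\nu(t),\qquad p(t)\le\pi(t),\qquad y(t)+y(t+1)\ge(12+4/h)\,\pi(t),\tag{18}$$

and that it is followed by at least $HZ/8$ quiet slots.

*The quiet period follows from (18).* At time $t+3$, all queues lie in $[Z-6,\,Z+\pi(t)/h]\subset[Z/2,3Z/2]$. Also,

$$p(t+2)\ge h\big(y(t)+y(t+1)-4\big)\ge2\pi(t),\qquad hZ/2\ge2\pi(t).$$

For large $N_0$, we have $\pi(t')\le2\pi(t)$ whenever $t'\le t+4+H\nu(t)$. So slot $t+3$ is quiet. While the slots remain quiet, Fact 2 keeps the queue of block 0 at or above $Z/2$ until time $t+3+HZ/8$. This keeps the price at or above $2\pi(t)$, so the next slot is quiet too. Thus at least $HZ/8$ quiet slots follow.

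*The first burst satisfies (18).* Here $p(0)=0$ and $y(0)\ge N_0/2$, while $Z\le3\nu(3)/2\le2N_0$.

*A later burst satisfies (18).* Slot $t-1$ is quiet and slot $t$ is not. Hence $p(t-2)\ge\pi(t-1)$ and $p(t-1)<\pi(t)$. The prices $p(t-1)$, $p(t)$ and $p(t+1)$, which determine the rates in the burst, are all at least $\pi(t-1)-6hJ$. Since $\pi(t)^{a-1}=o(\ln\nu(t))$, for large $N_0$ we get

$$Z\le C\exp\{C\pi(t)^{a-1}\}\le\sqrt{\nu(t)} .$$

Fact 1, applied to slot $t-1$, gives $p(t)\le\pi(t)-h/2$.

By the induction hypothesis, the earlier bursts injected at most $8t/H$ in total. The quiet slots injected at most $t/(2J)\le t/H$. The total injection by time $t+3$ is therefore at most $\rho t/8+\sqrt{\nu(t)}\le\nu(t)/4$. Files have size 1, so at least $\nu(t)/4$ users are present throughout slot $t+1$. It follows that

$$y(t+1)\ge\frac{\nu(t)}4\,e^{-(\pi(t)-h/2)^a}\ge\frac1{16J}\exp\Big\{\frac h2\,\pi(t)^{a-1}\Big\}.$$

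Because $a>1$, this exceeds $(12+4/h)\pi(t)$ for all $t$ once $N_0$ is large. The induction is complete.

At any time $t$, every burst except possibly the latest has been followed by its quiet period. So the total injection is at most $\rho t/8+2N_0+\sqrt{\nu(t)}$. At least $\nu(t)/2$ users have arrived, and hence $\liminf_tn(t)/t\ge3\rho/8$. *Q.E.D.*

## References

[1] X. Lin and N. B. Shroff, "Joint Rate Control and Scheduling in Multihop Wireless Networks," in *Proceedings of the IEEE Conference on Decision and Control*, 2004.

[2] L. Tassiulas and A. Ephremides, "Stability Properties of Constrained Queueing Systems and Scheduling Policies for Maximum Throughput in Multihop Radio Networks," *IEEE Transactions on Automatic Control*, vol. 37, no. 12, 1992.

[3] M. J. Neely, E. Modiano, and C. E. Rohrs, "Dynamic Power Allocation and Routing for Time Varying Wireless Networks," in *Proceedings of IEEE INFOCOM*, 2003.

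[4] T. Bonald and L. Massoulié, "Impact of Fairness on Internet Performance," in *Proceedings of ACM Sigmetrics*, 2001.

[5] M. G. Markakis, E. Modiano, and J. N. Tsitsiklis, "Max-Weight Scheduling in Queueing Networks with Heavy-Tailed Traffic," arXiv:1108.0370.

[6] A. Sharifnassab and J. N. Tsitsiklis, "Jumping Fluid Models and Delay Stability of Max-Weight Dynamics under Heavy-Tailed Traffic," *Stochastic Systems*, vol. 13, no. 4, 2023.

[7] X. Lin, N. B. Shroff, and R. Srikant, "On the Connection-Level Stability of Congestion-Controlled Communication Networks," *IEEE Transactions on Information Theory*, vol. 54, no. 5, 2008.

[8] X. Lin and N. B. Shroff, "The Impact of Imperfect Scheduling on Cross-Layer Congestion Control in Wireless Networks," *IEEE/ACM Transactions on Networking*, vol. 14, no. 2, 2006.

[9] C. C. Moallemi and D. Shah, "On the Flow-level Dynamics of a Packet-switched Network," arXiv:1003.0929.

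[10] F. Paganini, A. Tang, A. Ferragut, and L. L. H. Andrew, "Network Stability under Alpha Fair Bandwidth Allocation with General File Size Distribution," *IEEE Transactions on Automatic Control*, vol. 57, no. 3, 2012.

[11] Y. Fu and R. J. Williams, "Stability of a Subcritical Fluid Model for Fair Bandwidth Sharing with General File Size Distributions," *Stochastic Systems*, vol. 10, no. 3, 2020.

[12] D. Shah, J. N. Tsitsiklis, and Y. Zhong, "Qualitative Properties of α-Fair Policies in Bandwidth-Sharing Networks," arXiv:1104.2340.

[13] J. Ghaderi, T. Ji, and R. Srikant, "Flow-Level Stability of Wireless Networks: Separation of Congestion Control and Packet Scheduling," arXiv:1209.5464.

[14] D. Shah and Q. Xie, "Centralized Congestion Control and Scheduling in a Datacenter," arXiv:1710.02548.

[15] H. C. Gromoll and R. J. Williams, "Fluid Limits for Networks with Bandwidth Sharing and General Document Size Distributions," *Annals of Applied Probability*, vol. 19, no. 1, 2009.

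[16] J. T. Wen and M. Arcak, "A Unifying Passivity Framework for Network Flow Control," *IEEE Transactions on Automatic Control*, vol. 49, no. 2, 2004.

[17] G. Zames and P. L. Falb, "Stability Conditions for Systems with Monotone and Slope-Restricted Nonlinearities," *SIAM Journal on Control*, vol. 6, no. 1, 1968.

[18] F. Paganini, J. C. Doyle, and S. H. Low, "Scalable Laws for Stable Network Congestion Control," in *Proceedings of the IEEE Conference on Decision and Control*, 2001.

[19] M. Andrews and A. Slivkins, "Oscillations with TCP-like Flow Control in Networks of Queues," arXiv:0812.1321.

[20] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. New York: Springer, 1981.
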